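# The Price of a Fixed Initial State in Discriminative State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasting when the state is the only source of non-stationarity: stationary inputs drive one of $N$ known linear state-space models of dimension $d$ from a fixed initial state. We ask whether the output at time $T+1$ can be predicted once $T$ is polynomial in $d$ and $\log N$. For i.i.d. inputs it can. We give a forecaster with risk $\widetilde O(d^3\log N/T)$, with no discrepancy term and no assumption that the state forgets its past. For stationary ergodic inputs it cannot. There are families with $d,\log N=T^{o(1)}$, orthogonal transitions, bounded outputs and no noise on which every forecaster has constant risk. The obstruction is a two-server private information retrieval scheme embedded in the family.

## 1 Introduction

Many time series are the response of a system to an external signal. Even when the signal is stationary, the response need not be. A system started on a given day may follow a trend, keep a calendar, or remember its first input indefinitely. State-space models are designed to describe such effects.

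Kuznetsov and Mohri [2017] proved learning guarantees for these models, which they call *Discriminative State-Space Models* (DSSMs). Their general bounds contain a discrepancy term that need not vanish as the sample grows. They argue that it should be unnecessary when the state accounts for the non-stationarity, and remove it under their Assumption 1: a model that is nearly optimal on average up to time $T$ remains so at time $T+1$.

We ask whether this intuition holds without the assumption. *If the inputs are stationary and one of the models generates the data, can the next output be forecast from a sample of size polynomial in the state dimension and the log-cardinality of the family?* We consider models that are linear in the state and arbitrary in the input. To our knowledge, this question has not been studied.

The closest results concern stationary observations or finitely many states. Han et al. [2021, 2024] turn cumulative guarantees into guarantees at the last step, provided that the observed process is stationary. Norris et al. [2014] show that a $k$-state Markov chain, from any start, enters a new state at time $t$ with probability at most $k^2/t$. Regret bounds for linear systems [Ghai et al., 2020] and bounds for short-context prediction [Sharan et al., 2018, Park and Tu, 2026] average over time, so they do not control a prescribed step. The exponential lower bounds of Tsiamis and Pappas [2021] concern the recovery of parameters.

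We show that the answer depends on the inputs. Section 2 fixes the setting. Section 3 gives a positive answer for i.i.d. inputs, although Assumption 1 can fail there. Section 4 gives a negative answer for stationary inputs. Section 5 describes our forecaster. All proofs are in the appendices.

## 2 Preliminaries

Write $n=T+1$ and $a\wedge b=\min(a,b)$. The letter $C$ denotes absolute constants. A *linear DSSM* is a triple $f=(A,c,s_0)$, with measurable maps $A\colon\mathcal X\to\mathbb R^{d\times d}$ and $c\colon\mathcal X\to\mathbb R^d$. Its states and outputs are
$$s^f_t=A(X_t)\,s^f_{t-1},\qquad m^f_t=c(X_t)\cdot s^f_t .$$
For $\kappa\ge1$, we call $f$ *$(d,\kappa)$-bounded* if, for all inputs and all $k\le n$,
$$\|s_0\|\le1,\qquad \|c(x)\|\le\kappa,\qquad \|A(x_k)\cdots A(x_1)\|\le\kappa .$$
The norms are Euclidean and spectral. Our upper bounds depend on $\kappa$ only through $\Lambda=\log(2\kappa n)$. They therefore cover linear trends, periodic signals, finite automata and non-expanding gated linear recurrences. Additive input terms are absorbed by a constant coordinate.

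The learner knows $\kappa$ and a family $\mathcal F$ of $N$ such models. The observations are $Y_t=m^*_t+\epsilon_t$, where $m^*_t$ is the output of an unknown $(d,\kappa)$-bounded model $f^*$. The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $0\le\sigma\le1$, and are independent of the inputs. A forecaster maps $(\mathbf X_1^n,\mathbf Y_1^T)$ to a number $\hat y$. Its risk is
$$R=\mathbb E\big[(\hat y-m^*_n)^2\wedge1\big].$$
If $\kappa=1$ and forecasts are clipped to $[-1,1]$, then $R$ is within a factor of four of the expected excess squared loss at time $T+1$.

## 3 Theory for Independent Inputs

We first check that Assumption 1 is not automatic.

**Rare triggers.** Let the inputs be i.i.d. uniform on $\{1,\dots,T^2\}$. Let $f^*$ output zero and let $f_i$ output $\mathbf 1\{X_{t-1}=i\}$. These models are $(3,2)$-bounded. With probability at least $1-1/T$, the symbol $X_T$ is new. The model $f_{X_T}$ then agrees with $f^*$ up to time $T$ and has excess squared loss one at time $T+1$.

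Forecasting is nevertheless always possible at a fast rate.

**Theorem 1.** *Let the inputs be i.i.d. with an unknown law. Assume that some $f^\circ\in\mathcal F$ satisfies $\sum_{t\le n}(m_t^{f^\circ}-m^*_t)^2\le1$ on every input sequence. Then the forecaster of Section 5 satisfies*
$$R\le \frac{C\,d^3\Lambda^6\log(Nn)}{n}.$$

The assumption holds if $f^*\in\mathcal F$. It also allows $\mathcal F$ to be a net of an infinite class. For $(d,\kappa)$-bounded models with $(A,c,s_0)$ $1$-Lipschitz in a parameter from the unit ball of $\mathbb R^p$, one can take $\log N=O(p\Lambda)$, and the risk is $\widetilde O(d^3p/T)$.

The dependence on $\log N$ and $T$ is optimal up to logarithmic factors, and a factor of $d$ is necessary.

**Proposition 1.** *For all $d,L,T\ge1$, there are an i.i.d. input law and a family of $2^L$ $(d,1)$-bounded models such that every forecaster has $R\ge\frac14\big(1\wedge\frac{dL}{2T}\big)$ for some $f^*\in\mathcal F$.*

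## 4 Theory for Stationary Inputs

For general stationary inputs, a bound with $N$ in place of $\log N$ is easy to obtain.

**Proposition 2.** *There is a forecaster with $R\le CNd\log(2\kappa Nn)/n$ for all stationary inputs and all $f^*\in\mathcal F$.*

One might expect aggregation to restore the logarithm, as it does for the error averaged over time. Our second main result shows that this is false.

**Theorem 2.** *Let $k=\lceil\log_2n\rceil$ and let $L$ be an integer with $8\le L\le k$. There are a stationary ergodic input process and a family $\mathcal F$ of $N$ $(d,1)$-bounded models, with*
$$d\le(2k)^{CL\log^2L},\qquad \log_2N\le(eL)^{2k/L},$$
*such that every forecaster has $R\ge1/2$ for some $f^*\in\mathcal F$. This holds even if $\sigma=0$ and the input law is known. All the models share $s_0$ and $A$, and every $A(x)$ is orthogonal.*

Choosing $L\approx\sqrt k/\log k$ gives
$$d,\ \log N\le\exp\big(C\sqrt{\log T}\,(\log\log T)^2\big)=T^{o(1)}.$$
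Hence no bound of the form $\mathrm{poly}(d,\log N)/T^{\gamma}$ with $\gamma>0$ holds for stationary inputs. A large constant $L$ gives $d=\mathrm{polylog}(T)$ and $\log N\le T^{\varepsilon}$, for any fixed $\varepsilon>0$.

In this construction the learner can compute the state exactly, and the inputs simply run around a cycle from a uniform starting point. If they are replaced by i.i.d. inputs with the same marginal, Theorem 1 gives risk $T^{-1+o(1)}$ for the same family, with the first choice of $L$.

The proof pairs up the models, in a way that depends on $X_n$, so that paired models agree at all times except the last. This is the pattern of two-server private information retrieval. The two models are the queries, and the $d$ coordinates of a readout determine a server's answer. If the readouts may be large, a recent protocol of Ball et al. [2026] yields a much wider separation.

**Theorem 3.** *For all large $T$, the conclusion of Theorem 2 holds, with $3/8$ in place of $1/2$, for a family of $(d,\kappa)$-bounded models with*
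$$d,\ \log N\le2^{C(\log\log T)^2},\qquad\log\kappa\le C\log T\,(\log\log T)^3 .$$

To compare these results, suppose that $d$, $\log N$ and $\log\kappa$ are at most $K$. For i.i.d. inputs, a sample of size polynomial in $K$ gives small risk. For stationary inputs, a sample of size $\exp\exp(\Omega(\sqrt{\log K}))$ can be insufficient, while $\exp(O(K))$ always suffices.

## 5 Algorithmic Solutions

Our forecaster takes the dynamics $(A,c)$ from a fitted model, discards that model's state, and estimates the state again from the last $b$ steps. Set $\lambda=1/(n\kappa^2)$ and $x_i=X_{n-b+i}$, and define
$$v_i=\big(A(x_i)\cdots A(x_1)\big)^{\!\top}c(x_i),\qquad G=\lambda I+\sum_{i<b}v_iv_i^\top,\qquad w_i=v_b^\top G^{-1}v_i .$$
The ridge forecast and its leverage are
$$\hat y_b=\sum_{i<b}w_iY_{n-b+i},\qquad \ell_b=v_b^\top G^{-1}v_b. \tag{1}$$

A long window gives a small leverage, but is more likely to expose an error in the fitted dynamics. We combine the windows through confidence intervals, in the spirit of Lepski [1990] and Goldenshluger and Nemirovski [1997]. We may assume $n\ge4$. Let $B$ be the largest power of two not exceeding $n/4$, and let $\zeta=\sqrt2+2\sqrt{\log n}$.

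> REFIT$(\mathcal F,\kappa,\mathbf X_1^n,\mathbf Y_1^T)$
> 1. **for** $b=B,B/2,\dots,1$ **do**
> 2. $\quad f_b\leftarrow\operatorname{argmin}_{f\in\mathcal F}\sum_{t\le n-b}(m^f_t-Y_t)^2$
> 3. $\quad$compute $\hat y_b$ and $\ell_b$ by (1), with the dynamics of $f_b$
> 4. $\quad I_b\leftarrow[\hat y_b-\zeta\sqrt{\ell_b},\ \hat y_b+\zeta\sqrt{\ell_b}]$
> 5. $\quad z_b\leftarrow\hat y_b$ if $b=B$, and otherwise the point of $I_b$ nearest to $z_{2b}$
> 6. **return** $z_1$

The analysis writes the true state at the start of the window as a combination of earlier states, at which $f_b$ has already been tested. Independence ensures that those tests used inputs with the same conditional law as the inputs in the window.

## 6 Conclusion

When a linear state is the only source of non-stationarity, forecasting has polynomial sample complexity for i.i.d. inputs and superpolynomial sample complexity for stationary ones.

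Several quantitative questions remain open. We have not closed the gap between $d$ and $d^3$ for i.i.d. inputs, or the gap between Theorem 3 and Proposition 2. Our hard inputs are periodic, so the case of mixing inputs is not settled. Finally, REFIT searches over $\mathcal F$ and is not efficient for large families.

## A Proofs of the Upper Bounds

Lemmas 1 and 2 combine averaging over starting times, as in Norris et al. [2014], with the standard determinant potential [Cesa-Bianchi and Lugosi, 2006]. Writing a state as a small combination of earlier states also appears in Ghai et al. [2020].

**Lemma 1.** *Fix a $(d,\kappa)$-bounded model and $b\le n$ in (1).*

*(a) For stationary inputs, $\mathbb E[\ell_b\wedge1]\le Cd\Lambda/b$.*

*(b) We have $\sum_{i<b}w_i^2\le\ell_b$. If $m^*_{n-b+i}=v_i\cdot s+e_i$ for all $i\le b$, with $\lambda\|s\|^2\le1$, then*
$$|\hat y_b-m^*_n|\le\Big[\ell_b\Big(1+\sum_{i<b}e_i^2\Big)\Big]^{1/2}+|e_b|+\Big|\sum_{i<b}w_i\epsilon_{n-b+i}\Big|.$$

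*Proof.* (a) As a function of the regularizer and the inputs, the leverage is
$$\ell^{\lambda}(\mathbf x_1^b)=\sup_{s\ne0}\frac{(v_b\cdot s)^2}{\lambda\|s\|^2+\sum_{i<b}(v_i\cdot s)^2}.$$
Let $\lambda'=\lambda/\kappa^2$ and $0\le j<b$. Dropping the first $j$ summands and substituting $s'=A(x_j)\cdots A(x_1)s$ gives $\ell^\lambda(\mathbf x_1^b)\le\ell^{\lambda'}(\mathbf x_{j+1}^b)$. Summing over $j$ and using stationarity,
$$b\,\mathbb E[\ell_b\wedge1]\le2\,\mathbb E\sum_{i=1}^b\log\big(1+\ell^{\lambda'}(\mathbf X_1^i)\big)\le2d\log(1+b\kappa^4/\lambda').$$
The last step holds because the terms $1+\ell^{\lambda'}$ are ratios of successive Gram determinants and $\|v_i\|\le\kappa^2$.

(b) Direct calculation gives $\sum_{i<b}w_i^2+\lambda\|G^{-1}v_b\|^2=\ell_b$ and
$$\hat y_b-m_n^*=-\lambda s^\top G^{-1}v_b+\sum_{i<b}w_ie_i-e_b+\sum_{i<b}w_i\epsilon_{n-b+i}.$$
Apply the Cauchy–Schwarz inequality to the first two terms together. $\square$

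*Proof of Proposition 2.* The direct sum of all the dynamics in $\mathcal F$ is $(Nd,\kappa\sqrt N)$-bounded. It produces the true outputs from a state of norm at most one. Apply Lemma 1 to it, with $b=n$ and $e=0$. $\square$

Let $\Phi_t=A^*(X_t)\cdots A^*(X_1)$ be the true transition product, with $\Phi_0=I$. A possibly empty set $J\subseteq\{0,\dots,t-1\}$ *$\eta$-represents* $t$ if
$$\Big\|\Phi_t-\sum_{j\in J}a_j\Phi_j\Big\|_F\le\eta\quad\text{for some }a\text{ with }\|a\|_2\le1.$$
Set $\eta=1/(n\kappa^2)$.

**Lemma 2.** *For stationary inputs, $t\le n$ and any integer $r\ge1$, there are $r$ pairwise disjoint sets that $\eta$-represent $t$, except with probability at most $Cd^2\Lambda r/(t+1)$.*

*Proof.* Let $\eta'=\eta/\kappa$. Call $i$ *novel* if there are no $r$ disjoint sets that $\eta'$-represent it. Start with $r$ empty bins. For $i=0,\dots,t$, put $i$ in a bin that does not $\eta'$-represent it, if there is one. Every novel index is inserted.

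View $\Phi_i$ as a vector $\phi_i\in\mathbb R^{d^2}$. For a bin $J$, let $V=\eta'^2I+\sum_{j\in J}\phi_j\phi_j^\top$. The coefficients $a_j=\phi_j^\top V^{-1}\phi_i$ satisfy
$$\|a\|^2+\eta'^{-2}\Big\|\phi_i-\sum_{j\in J}a_j\phi_j\Big\|^2=\phi_i^\top V^{-1}\phi_i.$$
So an insertion has $\phi_i^\top V^{-1}\phi_i>1$, and it at least doubles $\det V$. Since $\|\phi_i\|^2\le d\kappa^2$, the determinant grows in total by a factor of at most $(1+(n+1)\kappa^2/\eta'^2)^{d^2}$. Hence at most $Cd^2\Lambda r$ indices are novel.

Now suppose that $i$ is not novel for the shifted inputs $\mathbf X_{t-i+1}^t$. Multiplying its representations on the right by $\Phi_{t-i}$ gives $r$ disjoint sets that $\eta$-represent $t$. By stationarity, the failure probability is thus at most $\mathbb P(i\text{ is novel})$ for each $i\le t$. Average over $i$. $\square$

We next define a cost that weights an error by its proximity to the end of the window. Let $b\le n$ be a power of two. For $u\in[0,\infty]^b$, set $S_i=u_1+\dots+u_i$ and $\tau_\theta=\min\{i:S_i>\theta\}$, with $\min\emptyset=\infty$. Define
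$$\varphi(u)=\sum_{i=1}^b\frac{(S_i\wedge1)-(S_{i-1}\wedge1)}{b-i+1}=\int_0^1\frac{\mathbf 1\{\tau_\theta\le b\}}{b-\tau_\theta+1}\,d\theta. \tag{2}$$
Let $H=5(1+\log n)$.

**Lemma 3.** *The function $\varphi$ is subadditive. For a non-negative sequence $(u_t)$, let $\psi_j=\varphi(u_{j+1},\dots,u_{j+b})$. Then $\sum_j\psi_j\le H\sum_tu_t$, and any $b$ consecutive $\psi_j$ sum to at most $H$.*

*Proof.* The $i$th numerator in (2) equals $u_i\wedge(1-S_{i-1})_+$. This gives subadditivity. It also gives the first bound, since the weights that a time $t$ receives from all windows sum to at most $1+\log n$.

The last claim is clear for $b=1$. For $b\ge2$, the terms with $i\le b/2$ contribute at most $2/b$ to each $\psi_j$. A term with $i>b/2$, at time $t=j+i$, has numerator at most
$$\bar u_t=u_t\wedge\Big(1-\sum_{t-b/2\le t'<t}u_{t'}\Big)_+.$$
Any $b/2$ consecutive $\bar u_t$ sum to at most one, and the relevant times lie in an interval of length $3b/2$. The total is at most $2+3(1+\log n)\le H$. $\square$

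Let $\mathcal A_t=\sigma(\mathbf X_1^t,\boldsymbol\epsilon_1^t)$. The moment estimate in the next proof is the energy inequality of Garsia [1973].

**Lemma 4.** *Let $\psi_0,\psi_1,\dots$ be a finite sequence of non-negative variables, with $\psi_j$ being $\mathcal A_{j+b}$-measurable. Suppose that any $b$ consecutive terms sum to at most $H$, and let $q_j=\mathbb E[\psi_j|\mathcal A_j]$. With probability at least $1-3\delta$,*
$$\sum_jq_j\le4\sum_j\psi_j+10H\log(1/\delta).$$

*Proof.* Let $\Psi_k$ and $Q_k$ be the sums of $\psi_j$ and $q_j$ over the block $kb\le j<(k+1)b$. Given $\mathcal A_{kb}$, they have the same mean $p_k$. For $i$ in the block, the sum of the $q_j$ from $i$ to the end of the block has conditional mean at most $H$ given $\mathcal A_i$. Successive conditioning in
$$Q_k^r\le r!\sum_{j_1\le\dots\le j_r}q_{j_1}\cdots q_{j_r}$$
therefore gives $\mathbb E[Q_k^r|\mathcal A_{kb}]\le r!H^{r-1}p_k$. Together with $e^{-x}\le1-x/2$ on $[0,1]$, this yields
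$$\mathbb E[e^{Q_k/(2H)}|\mathcal A_{kb}]\le e^{p_k/H},\qquad\mathbb E[e^{-\Psi_k/H}|\mathcal A_{kb}]\le e^{-p_k/(2H)}.$$
Here $Q_k$ is $\mathcal A_{(k+1)b}$-measurable and $\Psi_k$ is $\mathcal A_{(k+2)b}$-measurable. Iterate the first inequality over all $k$, and the second over even and odd $k$ separately. By Markov's inequality, with probability at least $1-3\delta$,
$$\sum Q_k\le2\sum p_k+2H\log\tfrac1\delta,\qquad\sum p_k\le2\sum\Psi_k+4H\log\tfrac1\delta.\qquad\square$$

The main lemma states that the fitted dynamics track the truth over the window from some state.

**Lemma 5.** *Under the assumptions of Theorem 1, fix a scale $b\le B$, let $t=n-b$, and compute the $v_i$ from $f_b$. There are a state $s$ with $\lambda\|s\|^2\le1$, and $\mathcal A_{t+i}$-measurable variables $u_i\ge(m^*_{t+i}-v_i\cdot s)^2$ for $i\le b$, such that*
$$\mathbb E\,\varphi(u)\le Cd^2\Lambda^3\log(Nn)/n.$$

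*Proof. Step 1: the fit.* Condition on the inputs, and let $D_f^2=\sum_{i\le t}(m_i^f-m_i^*)^2$. If $D_f>1$ and $f$ fits at least as well as $f^\circ$, then
$$\sum_{i\le t}\epsilon_i(m_i^f-m_i^{f^\circ})\ge(D_f^2-1)/2 .$$
The left side is a centered Gaussian with standard deviation at most $D_f+1$. This event thus has probability at most $e^{-(D_f-1)^2/8}$. By the union bound, $D_{f_b}^2\le2+16\log(Nn)$ with probability at least $1-1/n$.

*Step 2: replays.* For a word $\mathbf x\in\mathcal X^b$, run $f^*$ from $s_j^*$ and $f$ from $s_j^f$ on $\mathbf x$. Let $\Delta_j^f(\mathbf x)\in\mathbb R^b$ be the first output sequence minus the second. Let $q_j^f$ be the average of $\varphi(\Delta_j^f(\mathbf x)^2)$ over a fresh i.i.d. word $\mathbf x$, where the square is taken coordinatewise. By independence, $q^f_j=\mathbb E[\psi^f_j|\mathcal A_j]$, where $\psi_j^f$ is the cost of the actual squared errors of $f$ at times $j+1,\dots,j+b$.

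Apply Lemmas 3 and 4 to each $f$, with $\delta=1/(Nn)$, and use Step 1. With probability at least $1-4/n$,
$$\sum_{j=0}^{t-b}q_j^{f_b}\le Q:=C\Lambda\log(Nn). \tag{3}$$

*Step 3: the state.* Let $W$ be the minimum of $\sum_{j\in J}q_j^{f_b}$ over the sets $J\subseteq\{0,\dots,t-b\}$ that $\eta$-represent $t$, with $W=\infty$ if there is none. This variable is $\mathcal A_t$-measurable. If $W>1/b$, take $s=0$ and $u_i=\infty$, so that $\varphi(u)=1/b$.

Otherwise, choose a minimizing $J$ and coefficients $a$ in an $\mathcal A_t$-measurable way, and set $s=\sum_{j\in J}a_js_j^{f_b}$. Then $\|s\|\le\kappa\sqrt n$. By linearity, $m^*_{t+i}-v_i\cdot s$ is within $\kappa^2\eta=1/n$ of $\sum_{j\in J}a_j\Delta_j^{f_b}(\mathbf X_{t+1}^n)_i$. We may therefore take
$$u_i=2\sum_{j\in J}\Delta_j^{f_b}(\mathbf X_{t+1}^n)_i^2+2/n^2 .$$
Subadditivity and independence give $\mathbb E[\varphi(u)|\mathcal A_t]\le2W+2/n$. Combining the two cases,
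$$\mathbb E\,\varphi(u)\le2\,\mathbb E[W\wedge b^{-1}]+2/n.$$

*Step 4: the tail of $W$.* Let $0<x\le1/b$ and $r=b+\lceil Q/x\rceil\le3Q/x$. Among $r$ disjoint sets that represent $t$, at least $Q/x$ lie in $\{0,\dots,t-b\}$. If (3) holds, one of these shows that $W\le x$. Lemma 2 then gives
$$\mathbb P(W>x)\le\frac4n+\frac{Cd^2\Lambda Q}{nx}.$$
Integrate over $[1/n,1/b]$, and bound the probability by one on $[0,1/n]$. $\square$

*Proof of Theorem 1.* Write $m=m_n^*$. Projection onto an interval satisfies $|z_b-m|\le\max\{|z_{2b}-m|,\operatorname{dist}(m,I_b)\}$. Since $z_b\in I_b$, it follows that for every scale $b$,
$$|z_1-m|\le2\zeta\sqrt{\ell_b}+\max_{b'\le b}\operatorname{dist}(m,I_{b'}). \tag{4}$$

At scale $b$, the weights $w_i$ depend only on the inputs and on $\boldsymbol\epsilon_1^{n-b}$. The noise term in Lemma 1(b) is therefore conditionally Gaussian with variance at most $\ell_b$. Outside an event of probability $2/n$, it is at most $2\sqrt{\ell_b\log n}$ at all scales. The pointwise bounds below hold outside that event.

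Let $u^b$ be given by Lemma 5. Fix $\theta\in(0,1)$, and let $\tau_\theta^b$ be the crossing time of $u^b$. Call $b$ *good* if $\tau^b_\theta=\infty$. In that case $\sum_iu^b_i<1$, so Lemma 1(b) gives $\operatorname{dist}(m,I_b)^2\le u^b_b\le\varphi(u^b)$.

If all scales are good, apply (4) at $B$. Otherwise, let $b$ be the smallest scale that is not good, and let $h=b-\tau_\theta^b$. If $h=0$, bound the loss by one. If $h\ge1$, apply (4) at the largest power of two $b(h)\le h$. All scales up to $b(h)$ are good, and $b(h)\ge(h+1)/2$.

For fixed $b$ and $h\ge1$, both the event $\{\tau^b_\theta=b-h\}$ and the model $f_{b(h)}$ are $\mathcal A_{n-b(h)}$-measurable. The last $b(h)$ inputs are independent of this $\sigma$-algebra. By Lemma 1(a),
$$\mathbb E\big[(\ell_{b(h)}\wedge1)\,\mathbf 1\{\tau_\theta^b=b-h\}\big]\le\frac{Cd\Lambda}{h+1}\,\mathbb P(\tau^b_\theta=b-h).$$
Similarly, $\mathbb E[\ell_B\wedge1]\le Cd\Lambda/B$. Summing over $b$ and $h$,
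$$R\le\frac2n+2\sum_b\mathbb E\,\varphi(u^b)+C\zeta^2d\Lambda\Big(\frac1B+\sum_b\mathbb E\,\frac{\mathbf 1\{\tau^b_\theta\le b\}}{b-\tau^b_\theta+1}\Big).$$
Integrate over $\theta$ using (2), and apply Lemma 5. There are $O(\Lambda)$ scales, $\zeta^2=O(\Lambda)$ and $B>n/8$, which gives the result. $\square$

## B Proofs of the Lower Bounds

Call two models *twins* on an input sequence if their outputs agree up to time $T$ and differ by at least $3/2$ at time $n$. Given the inputs, twins produce data with the same law, and their two losses sum to at least one for any forecast. Suppose that a fraction $p(\mathbf X)$ of the family splits into disjoint pairs of twins. Then the average risk over the family is at least $\mathbb E\,p(\mathbf X)/2$.

*Proof of Proposition 1.* We adapt the cycle of Kozma and Zeitouni reported by Norris et al. [2014]. Give each of the symbols $1,\dots,L$ probability $p_0=\frac1L\wedge\frac d{2T}$, and give the remaining mass to $0$. For $\xi\in\{\pm1\}^L$, with $\xi_0=0$, a cyclic permutation matrix realizes
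$$m_t=\xi_{X_t}\mathbf 1\{t\equiv n\bmod d\}.$$
With probability at least $Lp_0(1-p_0T/d)\ge Lp_0/2$, the symbol $X_n$ is nonzero and appears at no earlier time congruent to $n$. Flipping $\xi_{X_n}$ then pairs the whole family into twins. $\square$

The next lemma shows that a fixed initial state can encode the date of the forecast.

**Lemma 6.** *Let $\mathcal X=\mathbb Z_M$ with $M\ge n$. Let $X_1$ be uniform and $X_{t+1}=X_t+1$. For any unit vectors $\mathbf p(y)\in\mathbb R^d$ and any vectors $\mathbf r_f(x)$ of norm at most $\kappa$, there are $(d,\kappa)$-bounded models, with a common $s_0$ and common orthogonal transitions, such that*
$$m_t^f=\mathbf r_f(X_t)\cdot\mathbf p(X_n).$$

*Proof.* Let $s_0$ be a unit vector, and choose orthogonal matrices $U(x)$ with $U(x)s_0=\mathbf p(x+T)$. Set $A(x)=U(x+1)^\top U(x)$ and $c_f(x)=U(x+1)^\top\mathbf r_f(x)$. The product telescopes to $s_t=U(X_t+1)^\top\mathbf p(X_n)$. $\square$

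These inputs are stationary and ergodic, and $X_t\ne X_n$ for $t\le T$.

We now combine a real polynomial with a polynomial over $\mathbb F_2$ so that, for any two distinct points, one of them vanishes. This device comes from Frankl and Wilson [1981] and Alon [1998]. The pairing follows the matching-vector protocols of Dvir and Gopi [2016] and Ghasemi et al. [2025]. The additional requirement here is that all vectors have norm at most one, which dictates our choice of the real polynomial.

*Proof of Theorem 2.* Let $q$ be the least power of two with $q\ge k/L$, and let $\nu=qL$, so that $k\le\nu<2k$. Identify $\mathbb Z_{2^\nu}$ with $\{0,1\}^\nu$ by any bijection. Let $D(x,y)$ be the Hamming distance, and let $\chi_S$ denote the parity characters.

*The real polynomial.* For $1\le l\le L$, let $r_l=\lceil2(L/l)\log L\rceil$ and $\alpha_l=(1-l/L)^{r_l}\le L^{-2}$. Define
$$P(z)=\prod_{l=1}^L\frac{z^{r_l}-\alpha_l}{1+\alpha_l},\qquad K(x,y)=P\big(1-D(x,y)/\nu\big).$$
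Then $K(x,y)=0$ whenever $D(x,y)$ is a positive multiple of $q$. On the diagonal, $K(y,y)\ge1-2\sum_l\alpha_l\ge3/4$.

The degree of $P$ is $r\le CL\log^2L$, and its coefficients have $\ell_1$-norm at most one. Moreover,
$$1-\frac{D(x,y)}\nu=\frac12+\frac1{2\nu}\sum_{i=1}^\nu\chi_{\{i\}}(x)\chi_{\{i\}}(y).$$
Hence $K(x,y)=\sum_{|S|\le r}a_S\chi_S(x)\chi_S(y)$, with $0<\|a\|_1\le1$. Define
$$\mathbf p(y)_S=\sqrt{|a_S|/\|a\|_1}\,\chi_S(y),\qquad\mathbf r(x)_S=\operatorname{sgn}(a_S)\sqrt{|a_S|\,\|a\|_1}\,\chi_S(x).$$
Then $K(x,y)=\mathbf r(x)\cdot\mathbf p(y)$, with $\|\mathbf p(y)\|=1$ and $\|\mathbf r(x)\|\le1$. The dimension is at most $(\nu+1)^r\le(2k)^r$.

*The family.* For each multilinear polynomial $\pi$ over $\mathbb F_2$ in $\nu$ variables and of degree less than $q$, let $\mathbf r_\pi(x)=(-1)^{\pi(x)}\mathbf r(x)$. Then $\log_2N\le(e\nu/q)^q\le(eL)^{2k/L}$. Lemma 6 gives $(d,1)$-bounded models with
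$$m_t^\pi=(-1)^{\pi(X_t)}K(X_t,X_n).$$

*The pairing.* Let $y=X_n$. By Lucas' theorem, the $j$th binary digit of $D(x,y)$ is $\binom{D(x,y)}{2^j}\bmod2$. This is the elementary symmetric polynomial of degree $2^j$ in the bits $x_i\oplus y_i$. Therefore $\pi_y(x)=\mathbf 1\{q\text{ divides }D(x,y)\}$ has degree at most $1+2+\dots+q/2=q-1$ over $\mathbb F_2$.

Pair $\pi$ with $\pi+\pi_y$. For $x\ne y$, either $\pi_y(x)=0$ or $K(x,y)=0$, so the two models agree up to time $T$. At time $n$ their outputs are $K(y,y)$ and $-K(y,y)$, in some order. The whole family thus splits into twins. $\square$

For Theorem 3, let $k$ be large and let $t_*=128(\lceil\log_2k\rceil+2)$. On $\{\pm1\}^k$, write $\chi_S(y)=\prod_{i\in S}y_i$. The following identity is proved in Appendix C.

**Lemma 7.** *There is a set $\Omega$ with $\log|\Omega|\le2^{C\log^2k}$ and, for each $y\in\{\pm1\}^k$, an injection $\tau_y\colon\Omega_y\to\Omega$ from a subset $\Omega_y\subseteq\Omega$ of size at least $\frac34|\Omega|$, with the following property. For some real functions $F$ and $F_S$ bounded by $2^{Ck\log^3k}$,*
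$$\mathbf 1\{x=y\}=F(\tau_y(\rho),x)+\sum_{|S|<t_*}F_S(\rho,x)\chi_S(y)$$
*for all $x,y\in\{\pm1\}^k$ and all $\rho\in\Omega_y$.*

*Proof of Theorem 3.* Let $k=\lceil\log_2n\rceil$, and identify $\mathbb Z_{2^k}$ with $\{\pm1\}^k$. Take $\mathbf p(y)=d^{-1/2}(\chi_S(y))_{|S|<t_*}$, where $d\le(k+1)^{t_*}$. For each $\rho\in\Omega$, Lemma 6 provides two models, with outputs
$$2\sum_{|S|<t_*}F_S(\rho,X_t)\chi_S(X_n)\qquad\text{and}\qquad-2F(\rho,X_t).$$
Their readouts have norm at most $2^{Ck\log^3k}$. Let $y=X_n$ and $\rho\in\Omega_y$. By Lemma 7, the first model of $\rho$ and the second model of $\tau_y(\rho)$ are twins. These pairs are disjoint and cover at least three quarters of the family. $\square$

## C A Retrieval Identity over the Reals

The construction in this appendix is due to Ball et al. [2026], who build on Sherstov [2013]. Their identity is stated over a finite field, which does not suffice for real outputs. We carry out their argument over $\mathbb R$, with bounded integer pads, and track the size of the coefficients. Notation introduced here is local to this appendix.

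**Lemma 8.** *Let $s\ge t_*$ be even, $a=\lfloor s/128\rfloor$ and $2a\le D\le3k$. There are a form $z(q)=\sum_i\theta_iq_i$ on $\{\pm1\}^s$ with $|\theta_i|\le D+1$, and real weights $\mu$ with $\|\mu\|_1\le2(D+1)$, such that*
$$\sum_q\mu(q)z(q)^D=1,\qquad\sum_q\mu(q)z(q)^e\chi_A(q)=0\quad\text{for }|A|\le a,\ 0\le e<D-a.$$

*Proof.* Let $b=s/2$ and $M=D+1$. Write $q=(-1)^{(\xi,\xi')}$ with $\xi,\xi'\in\{0,1\}^b$. Draw $\omega$ uniformly from $\{0,\dots,M-1\}^b$. For $0<j<M$ and any character $\chi$ of $\xi$, independence of the coordinates gives
$$\mathbb E_\omega\big|\mathbb E_\xi\,e^{2\pi\mathrm ij\,\omega\cdot\xi/M}\chi(\xi)\big|^2=2^{-b}.$$
At most $(64e)^{b/64}\le2^{b/8}$ characters of $\xi$ have degree at most $a$. For $0\le r\le D$, consider the matrix indexed by them,
$$\Gamma^r_{\chi\chi'}=M\,\mathbb E_\xi\big[\mathbf 1\{\omega\cdot\xi\equiv r\bmod M\}\chi(\xi)\chi'(\xi)\big].$$
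Expand the indicator in exponentials. The entrywise $\ell_1$-norm of $\Gamma^r-I$ is then bounded by a quantity that does not depend on $r$ and has mean at most $M2^{b/4}2^{-b/2}\le1/2$. Fix $\omega$ for which this quantity is at most $1/2$.

Inverting $\Gamma^r$ gives a signed measure $\nu_r$ on $\{\xi:\omega\cdot\xi\equiv r\}$, of norm at most $2M$, that agrees with the uniform measure on all polynomials of degree at most $a$. Spread the mass of each $\xi$ uniformly over the $\xi'$ of Hamming weight $(\omega\cdot\xi-r)/M$, which is an integer in $[0,b)$. Call the resulting measure $\bar\nu_r$.

Take $\theta=(\omega,-M,\dots,-M)$. On the support of $\bar\nu_r$ we have $z=z_0-2r$, where $z_0=\sum_i\theta_i$. For $|A|\le a$, averaging $\chi_A$ over the $\xi'$ of a given weight gives a polynomial of degree at most $a$ in $(\xi,|\xi'|)$, and hence in $(\xi,r)$. So $\int\chi_A\,d\bar\nu_r$ is a polynomial in $r$ of degree at most $a$, equal to one when $A=\emptyset$. The normalized $D$th finite difference
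$$\mu=\frac1{(-2)^DD!}\sum_{r=0}^D(-1)^{D-r}\binom Dr\bar\nu_r$$
has the required properties. $\square$

*Proof of Lemma 7. The maps.* An element $\rho$ consists of a mask $\alpha\in\{\pm1\}^k$ and a list of pads in $\{0,\dots,2^w-1\}$. Put $u_i=y_i\alpha_i$. Initially, the *hidden signs* are the $\alpha_i$.

There are $\lceil128\log k\rceil$ stages. In each stage, every existing hidden sign $\gamma$ and every $i\le k$ receive a new pad $\beta_{i\gamma}$ and a word
$$v_{i\gamma}=\beta_{i\gamma}+u_i\gamma.$$
The binary digits of the new pads, written as signs, then become hidden signs as well. For $w\le k$, the total number of pads is $2^{O(\log^2k)}$. We can thus choose $w=O(\log^2k)$ with $2^w$ at least eight times this number.

Let $\Omega$ be the set of all $\rho$, and let $\Omega_y$ consist of those with no pad equal to $0$ or $2^w-1$. Then $|\Omega_y|\ge\frac34|\Omega|$. Set $\tau_y(\rho)=(u,v)\in\Omega$. This map is injective, since $\alpha$ and then the pads can be recovered stage by stage. Call a function of $(u,v)$ *public*.

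*One stage.* We start from
$$\mathbf 1\{x=y\}=2^{-k}\sum_S\chi_S(x)\,\chi_S(u)\chi_S(\alpha).$$
This is a combination of terms $\chi_S(u)\gamma_1\cdots\gamma_h$, with hidden signs $\gamma_l$ and $h+2|S|\le3k$. Its coefficients depend only on $x$ and have $\ell_1$-norm one.

Consider such a term with $|S|\ge t_*$. Choose $S'\subseteq S$ of even size $s\ge|S|-1$. Apply Lemma 8 on $\{\pm1\}^{S'}$, with $a=\lfloor s/128\rfloor$ and $D=h+2a$.

Truncate the power series $\prod_{l\le h}(1-t_l)^{-1/2}$ at total degree $a$, substitute $t_l=1-\xi_l^2$, and multiply by $\xi_1\cdots\xi_h$. The resulting polynomial $P(\xi)$ has degree at most $D$ and coefficient norm at most $2^D$. Without truncation, the expression is constant near each sign vector. Hence $P(\gamma+\xi)=\prod_l\gamma_l+O(\|\xi\|^{a+1})$. The polynomial $G(z,\xi)=z^DP(\xi/z)$ therefore satisfies
$$G(z,z\gamma+\xi)=z^D\prod_l\gamma_l+\sum_{j=a+1}^Dz^{D-j}g_j(\gamma,\xi), \tag{5}$$
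where each $g_j$ has total degree at most $D$.

For $q\in\{\pm1\}^{S'}$, use the words of the current stage to define the public quantities
$$V_l(q)=\sum_{i\in S'}\theta_iq_iu_iv_{i\gamma_l}=z(q)\gamma_l+\sum_{i\in S'}\theta_iq_iu_i\beta_{i\gamma_l},$$
and set
$$\Pi=\chi_S(u)\sum_q\mu(q)\,G\big(z(q),V(q)\big).$$
By Lemma 8, the leading term of (5) contributes exactly $\chi_S(u)\gamma_1\cdots\gamma_h$ to $\Pi$. Expand each $g_j$ in the products $\chi_A(q)\chi_A(u)$, for $A\subseteq S'$. Lemma 8 removes all those with $|A|\le a$.

Thus our term equals $\Pi$ plus a combination of terms $\chi_{S\setminus A}(u)\gamma'_1\cdots\gamma'_{h'}$ with $|A|>a$. Here $h'\le D$, because each pad is affine in its signs. The bound $h+2|S|\le3k$ is preserved, and $|S|$ drops by at least $a+1\ge|S|/128$.

*Iteration.* In each stage, apply this step to all terms with $|S|\ge t_*$. After the last stage, only terms with $|S|<t_*$ remain. Since $\chi_S(u)=\chi_S(\alpha)\chi_S(y)$, these define the $F_S$. The public parts sum to $F$.

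As a polynomial in $u$ and the hidden signs, each $\Pi$ has coefficient norm at most
$$2(D+1)\,2^D\big(k(D+1)2^w\big)^D=2^{O(k\log^2k)}.$$
After $O(\log k)$ stages, we obtain $\sum_S|F_S|\le2^{O(k\log^3k)}$. The identity itself then bounds $F$ on the images of the maps $\tau_y$, and we set $F=0$ elsewhere. $\square$
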